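# Weighted Principal Components for Ising Images: Exact Bayes Risk and No Computational Gap at Any Temperature

Claude

*Autonomous unpublished manuscript*

## 1 Model and Procedure: Markov Random Field Signals

In this section, we pose a classification problem for images and describe a three-stage procedure that solves it optimally. Multiscale weighted principal component regression (MWPCR; Zhu et al., 2017) smooths images before PCA, using a linear location kernel or a data-dependent similarity kernel. Its theory shows that a given weight matrix helps when the weighted signal diverges. It does not say which weights are best, how small the error can be for a bounded signal, or whether a method with unlimited computing time could make better use of the spatial structure. We answer these questions for the classical model of a piecewise constant image, the ferromagnetic Ising field (Geman and Geman, 1984).

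The images are recorded on $\mathcal G=\{1,\ldots,L\}^d$, which has $p=L^d$ voxels, and follow

$$x_{i,g}=y_i\sqrt{\lambda/p}\;\sigma_g+\epsilon_i(g),\qquad g\in\mathcal G. \tag{1}$$

Here $\lambda>0$, the labels $y_i$ are uniform on $\{-1,1\}$, and $\epsilon_i(g)\sim N(0,1)$. The labels, the noise variables and the unknown image $\sigma\in\{-1,1\}^p$ are independent. The image is the restriction to $\mathcal G$ of the field on $\mathbb Z^d$ with formal density proportional to

$$\exp\Big\{\sum_{\{g,g'\}}J(g-g')\sigma_g\sigma_{g'}+b\sum_g\sigma_g\Big\},\qquad J(g)=J(-g)\ge0,\quad \sum_gJ(g)<\infty,\quad b\ge0. \tag{2}$$

Precisely, we take the plus state, the limit of the finite-volume laws with boundary spins $+1$. The size of $J$ is unrestricted, so the critical and ordered phases are included. We observe $n$ unlabeled images, which are the rows of $X$, and $n_0$ labeled images. As $L\to\infty$, we let $n/p\to\alpha\in(0,\infty)$ and $n_0/p\to\rho\in[0,\infty)$. The parameters $J$, $b$ and $\lambda$ are fixed and known.

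In Stage 1, we tile $\mathcal G$ by cubes $\Lambda$ of a fixed side $R$ and put $C_R=E(\sigma_\Lambda\sigma_\Lambda^T)$. We define a block diagonal weight matrix $Q$ and a nonlinear smoother $f:\mathbb R^p\to[-1,1]^p$ by

$$Q_\Lambda=\{\alpha\lambda C_R(I+\alpha\lambda C_R)^{-1}\}^{1/2},\qquad f(h)_\Lambda=\frac{E\{\sigma_\Lambda\exp(h_\Lambda^T\sigma_\Lambda)\}}{E\exp(h_\Lambda^T\sigma_\Lambda)}. \tag{3}$$

Both vanish on the $o(p)$ voxels in incomplete cubes, and they may use different values of $R$.

In Stage 2, we compute the leading left and right singular vectors $\hat u$ and $\hat v$ of $XQ$. The weighted PCA rule is $\mathrm{sign}(x^TQ\hat v)$.

In Stage 3, we alternate between smoothing an importance score map $h^t$ and imputing the labels. With $\hat y^0=0$, the iteration is

$$\begin{aligned}
\hat\sigma^t&=f(h^t),\\
\hat y^{t+1}&=\tanh\{\sqrt{\lambda/p}\,X\hat\sigma^t-\lambda(1-\|\hat\sigma^t\|^2/p)\,\hat y^t\},\\
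h^{t+1}&=h^0+\sqrt{\lambda/p}\,X^T\hat y^{t+1}-\alpha\lambda(1-\|\hat y^{t+1}\|^2/n)\,\hat\sigma^t.
\end{aligned}\tag{4}$$

This is approximate message passing, and the final rule is $\mathrm{sign}(x^T\hat\sigma^t)$. The initial map is $h^0=\sqrt{\lambda/p}\sum y_ix_i$, summed over the labeled images. When $\rho=0$ and $E\sigma_g=0$, the scores $\hat u$ replace the labels, as described in Section 3.4.

For signals with independent or rotation invariant coordinates, exact limits are known (Miolane, 2017; Lelarge and Miolane, 2019). Message passing attains them for independent symmetric signs (Deshpande et al., 2017). For sparse signals there is a hard phase, in which no known efficient method does so (Lesieur et al., 2017; Löffler et al., 2022), and there is evidence that this gap persists under path and tree structure (Wang et al., 2023).

For dependent signals, Aubin et al. (2019) and Chen et al. (2022) give variational formulas, but these do not decide whether a hard phase occurs. Aubin et al. (2019) also propose a covariance-weighted spectral method, and they find numerically that certain random-network priors have no gap. Ma et al. (2019) analyze message passing with Markov random field priors in linear regression. To our knowledge, neither the threshold nor the absence of a hard phase has been established for the models (2).

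## 2 Optimality Theory for Binary Classification

In this section, we compare the procedure with all classifiers, whatever their cost. The main result is Theorem 3. Its new ingredient is the inequality in Theorem 1.

### 2.1 Setup

We use the following notation.

- The symbol $z$ denotes an independent standard normal vector of the appropriate length, and $h_s=s\sigma+\sqrt s\,z$ for $s\ge0$.
- $M_R(s)=R^{-d}E\|E(\sigma_\Lambda\mid h_{s,\Lambda})\|^2$ for a cube $\Lambda$ of side $R$. Thus $1-M_R(s)$ is the smallest mean squared error per voxel for denoising that cube.
- $\varphi(s)=E\tanh^2(s+\sqrt s\,z)$ is the same quantity for one symmetric sign.
- $B=\sum_{g\in\mathbb Z^d}\{E(\sigma_0\sigma_g)\}^2\in[1,\infty]$.
- A random vector is $o_P(\sqrt p)$ if its Euclidean norm is.

For a classifier $D$, let $w$ be its misclassification probability on a new image, given $\sigma$ and the training data. We put $\mathrm{Err}(D)=\min(w,1-w)$, since without labels the names of the two classes may be unidentifiable.

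We use three standard facts about the plus state (Georgii, 2011; Friedli and Velenik, 2017). It is stationary and mixing, so the ergodic theorem applies to averages over the cubes of a tiling. It satisfies $E(\sigma_0\sigma_g)\ge(E\sigma_0)^2$. If $E\sigma_0=0$, then $\sigma$ and $-\sigma$ have the same law.

### 2.2 Theory Under Known Labels

In this subsection, we suppose that all labels are known. The data then reduce to a single map $h_s$, and the task is to denoise it.

**Theorem 1** *(a) Consider an Ising model on any finite set of sites, with arbitrary nonnegative couplings and nonnegative fields. Let $\sigma$ be a subvector of its spins, or a limit in law of such subvectors. Put $C=E(\sigma\sigma^T)$ and $\mathcal M(s)=E\|E(\sigma\mid h_s)\|^2$. Then, for every $s>0$,*

$$s\,\mathcal M'(s)\ \le\ \mathrm{tr}\{sC^2(I+sC)^{-1}\}\ \le\ \mathcal M(s). \tag{5}$$

*In particular, $\mathcal M(s)/s$ is nonincreasing.*

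*(b) Under (2), the limit $M(s)=\lim_{R\to\infty}M_R(s)$ exists for $s>0$. It is continuous and nondecreasing, and $\varphi\le M\le1$. The ratio $M(s)/s$ is nonincreasing and tends to $B$ as $s\downarrow0$.*

We set $M(0)=M(0+)$. The middle term of (5) is the signal recovered by the best linear smoother, so the second inequality holds for any prior. The first says that the linear smoother also bounds the growth rate of the best nonlinear one. Hence denoising a ferromagnetic image never shows increasing returns to data.

This property fails for general binary images. If $\sigma$ is uniform on the rows of a $K\times K$ Hadamard matrix and their negatives, then $\mathcal M(s)/(Ks)\to1$ as $s\downarrow0$. At $s=8(\log K)/K$ the row can be decoded, and the ratio is of order $K/\log K$.

The proof uses the correlation inequality of Ding et al. (2023). Bauerschmidt and Dagallier (2024) and Chen and Eldan (2022) applied that inequality along a Gaussian observation process to bound mixing times. Here we pair it with the matrix bound supplied by linear smoothing.

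### 2.3 Theory Under Unknown Labels

In this subsection, the labels must be imputed. For $s_0\ge0$, define

$$T(s)=s_0+\alpha\lambda\,\varphi\{\lambda M(s)\},\qquad s>0. \tag{6}$$

This map describes one round of Stage 3 with large cubes, and $s_0$ is the strength of the initial score map.

**Theorem 2** *(a) For all $\lambda,s_0\ge0$, there is a unique $s_*=s_*(\lambda,s_0)\ge0$ such that $T(s)>s$ for $0<s<s_*$ and $T(s)<s$ for $s>s_*$. It is continuous and nondecreasing in $(\lambda,s_0)$. The iterates of $T$ converge to $s_*$ from every positive starting point. For $\lambda>0$, we have $s_*>0$ if and only if $s_0>0$ or $\alpha\lambda^2B>1$.*

*(b) If $\alpha\lambda^2B>1$, then for every sufficiently large fixed $R$ there is $c>0$ such that, with probability tending to one, $|\hat u^Ty|\ge c\sqrt n$ and the weighted PCA rule has $\mathrm{Err}\le\Phi(-c)$. Here $\Phi$ is the standard normal distribution function.*

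Part (a) excludes the mechanism behind hard phases, in which a poor fixed point traps the iteration while a better one exists. Part (b) is a random matrix calculation of a known kind. With the roles of images and voxels exchanged, the weights in (3) are the optimal heteroscedastic weights of Hong et al. (2023); see also Zhang and Mondelli (2024). What we add is that no nonlinear method improves on this threshold for Ising images.

### 2.4 Classification Accuracy

In this subsection, we identify the optimal error and show that the procedure attains it. Put $r_*(\lambda,s_0)=M\{s_*(\lambda,s_0)\}$ and

$$\mathcal R_*=\Phi\Big(-\sqrt{\lambda\,r_*(\lambda,\lambda\rho)}\Big). \tag{7}$$

**Theorem 3** *The following hold for every $d$, every $J$ and $b$ in (2), and all $\lambda>0$, $\alpha>0$ and $\rho\ge0$.*

*(a) Every sequence of classifiers satisfies $\liminf E\,\mathrm{Err}(D)\ge\mathcal R_*$.*

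*(b) For each $\varepsilon>0$, the tuning constants of the three-stage procedure can be chosen independently of $p$ so that $\limsup E\,\mathrm{Err}\le\mathcal R_*+\varepsilon$. The procedure uses $O(np)$ operations and at most one computation of a leading singular pair.*

*(c) Let $\rho=0$. If $\alpha\lambda^2B\le1$, the expected error of every classifier tends to $1/2$. If $\alpha\lambda^2B>1$, the weighted PCA rule alone does strictly better than $1/2$.*

Parts (a) and (b) show that there is no computational gap at any temperature, signal strength or proportion of labels. Part (c) gives the exact value of spatial structure. Independent symmetric voxels require $p/\lambda^2$ unlabeled images, whereas an Ising image requires $p/(\lambda^2B)$. Linear smoothing suffices to reach this threshold, and local nonlinear smoothing then suffices to reach the Bayes risk.

The phase of the image model can be read from the error at weak signals.

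**Theorem 4** *Let $d=2$, $b=0$ and $\rho=0$. Let $J$ equal $\beta$ on nearest neighbors and zero elsewhere, and let $\beta_c$ be the critical coupling. For fixed $\alpha$ and $\beta$ and all sufficiently small $\lambda$,*

$$\tfrac12-\mathcal R_*=0\ \ (\beta<\beta_c),\qquad \tfrac12-\mathcal R_*\asymp\lambda^{2/3}\ \ (\beta=\beta_c),\qquad \tfrac12-\mathcal R_*\asymp\lambda^{1/2}\ \ (\beta>\beta_c).$$

These results assume white noise and a known image model. They do not cover the unknown noise covariance considered by Zhu et al. (2017). The constant in the running time depends on $\varepsilon$, through a table of $2^{R^d}$ probabilities.

## 3 Proofs

Section 3.1 states four published results and derives the behavior of iteration (4). Sections 3.2 to 3.5 prove Theorems 1 to 4.

### 3.1 Lemmas

The first lemma combines three correlation inequalities. The outer two are the FKG and Griffiths inequalities (Friedli and Velenik, 2017, Chapter 3). The middle one is due to Ding et al. (2023).

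**Lemma 1** *Let $\langle\cdot\rangle_h$ denote expectation in a finite Ising model with nonnegative couplings and field vector $h$. For every real vector $h$ and every nonnegative vector $h'$,*

$$0\le\langle\sigma_g\sigma_{g'}\rangle_h-\langle\sigma_g\rangle_h\langle\sigma_{g'}\rangle_h\le\langle\sigma_g\sigma_{g'}\rangle_0\le\langle\sigma_g\sigma_{g'}\rangle_{h'}.$$

The second lemma consists of identities of Guo et al. (2005) and Payaró and Palomar (2009), applied conditionally on $U$. We write $\mathcal I$ for mutual information.

**Lemma 2** *Let $\xi$ be a random vector with finitely many values, and let $z$ be independent of $(\xi,U)$. Put $Y_s=s\xi+\sqrt s\,z$ and $\Gamma_s=\mathrm{Cov}(\xi\mid U,Y_s)$. Then*

$$\frac{d}{ds}\mathcal I(\xi;Y_s\mid U)=\frac12E\,\mathrm{tr}\,\Gamma_s,\qquad \frac d{ds}E\,\mathrm{tr}\,\Gamma_s=-E\|\Gamma_s\|_F^2.$$

The third lemma is a special case of Theorem 1 of Berthier et al. (2020).

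**Lemma 3** *Let $A$ be $n\times p$ with independent $N(0,1/n)$ entries, where $n/p\to\alpha$. Let $F_t:\mathbb R^p\to\mathbb R^p$ and $H_t:\mathbb R^n\to\mathbb R^n$ be deterministic, with Lipschitz constants bounded in $p$. Assume that $n^{-1}E\{F_t(Z)^TF_{t'}(Z')\}$ and $n^{-1}E\{H_t(Z)^TH_{t'}(Z')\}$ have finite limits whenever the pairs $(Z_j,Z_j')$ are independent draws from a fixed, possibly degenerate, centered normal law.*

*Put $U^0=0$. Let $V^t$ and $U^{t+1}$ have independent centered normal entries with variances $\lim n^{-1}E\|F_t(U^t)\|^2$ and $\lim n^{-1}E\|H_t(V^t)\|^2$, assumed positive. Starting from $u^0=0$ and $H_{-1}=0$, define*

$$v^t=AF_t(u^t)-\omega_tH_{t-1}(v^{t-1}),\qquad u^{t+1}=A^TH_t(v^t)-\omega'_tF_t(u^t),$$

*where $\omega_t=n^{-1}E\,\mathrm{div}F_t(U^t)$ and $\omega_t'=n^{-1}E\,\mathrm{div}H_t(V^t)$. Then, for fixed $t$ and real functions $\psi_p$ with Lipschitz constant $O(p^{-1/2})$, both $\psi_p(u^t)-E\psi_p(U^t)$ and $\psi_p(v^t)-E\psi_p(V^t)$ tend to zero in probability.*

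The fourth lemma describes a weighted sample covariance matrix of pure noise. Its first claim follows from Silverstein and Choi (1995) and Bai and Silverstein (1998). The second is the deterministic equivalent of Rubio and Mestre (2011), extended to real points above the spectrum by the first claim and Vitali's theorem.

**Lemma 4** *Let $Z$ be an $n\times p$ standard normal matrix with $n/p\to\alpha$. Let the symmetric matrix $W$ have fixed eigenvalues $w_1,\ldots,w_K\ge0$, not all zero, each repeated $\{1+o(1)\}p/K$ times, and let its other eigenvalues be zero. Put $S=W^{1/2}Z^TZW^{1/2}/n$ and*

$$\tau(\zeta)=\frac1\zeta+\frac1{\alpha K}\sum_{j=1}^K\frac{w_j}{1-w_j\zeta},\qquad 0<\zeta<1/\max_jw_j.$$

*Let $\zeta_e$ minimize this strictly convex function. Then $\|S\|\to\tau(\zeta_e)$ in probability. For fixed $\zeta<\zeta_e$ and unit vectors $v$ independent of $Z$,*

$$v^T\{\tau(\zeta)I-S\}^{-1}v-\tau(\zeta)^{-1}v^T(I-\zeta W)^{-1}v\xrightarrow{p}0.$$

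The last lemma tracks Stage 3 through the recursion

$$q_0=0,\qquad s_t=s_0+\alpha\lambda q_t,\qquad r_t=M_R(s_t),\qquad q_{t+1}=\varphi(\lambda r_t). \tag{8}$$

**Lemma 5** *Suppose that $M_R(s_0)>0$ and $h^0=h_{s_0}+o_P(\sqrt p)$, where the noise in $h_{s_0}$ is independent of $(X,y,\sigma)$. For fixed $t$, both $\sigma^T\hat\sigma^t/p$ and $\|\hat\sigma^t\|^2/p$ converge in probability to $r_t$. Likewise, both $y^T\hat y^t/n$ and $\|\hat y^t\|^2/n$ converge in probability to $q_t$.*

**Proof of Lemma 5.** Write $X=\sqrt{\lambda/p}\,y\sigma^T+\sqrt nA$ and $c=\sqrt{\alpha\lambda}$. Condition on $(\sigma,y,h_{s_0})$ and apply Lemma 3 to

$$F_t(u)=c\,f(h_{s_0}+\alpha\lambda q_t\sigma+u),\qquad H_t(v)=c\tanh(\lambda r_ty+v).$$

On each cube, the Jacobian of $f$ is a covariance matrix of $R^d$ signs. Hence $f$ is $R^d$-Lipschitz, and $\partial f_g/\partial h_g=1-f_g^2$ on complete cubes. The empirical law of the pairs $(\sigma_\Lambda,h_{s_0,\Lambda})$ converges almost surely by the ergodic theorem, and so does that of the $y_i$. Since $f$ and $\tanh$ are bounded and continuous, all limits required by Lemma 3 exist.

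Suppose that $U^t$ has variance $\alpha\lambda q_t$, as is true for $t=0$. The argument of $f$ then has the law of $h_{s_t}$, for which $f$ is the posterior mean on each cube. Therefore $V^t$ has variance $\lambda r_t$. In the same way $\tanh(\lambda r_ty_i+V^t_i)$ is the posterior mean of $y_i$, so $U^{t+1}$ has variance $\alpha\lambda q_{t+1}$. These variances are positive, and

$$c\,\omega_t\to\lambda(1-r_t),\qquad c\,\omega_t'\to\alpha\lambda(1-q_{t+1}).$$

A posterior mean $m$ of $\xi$ satisfies $E(\xi^Tm)=E\|m\|^2$. Lemma 3 thus gives the asserted limits with $F_t(u^t)/c$ in place of $\hat\sigma^t$ and $H_{t-1}(v^{t-1})/c$ in place of $\hat y^t$.

It remains to show that these replacements have error $o_P(\sqrt p)$. This holds at $t=0$. If it holds at $t$, then $\|A\|=O_P(1)$ gives

$$\sqrt{\lambda/p}\,X\hat\sigma^t=\lambda r_ty+AF_t(u^t)+o_P(\sqrt p).$$

The argument of $\tanh$ in (4) is therefore $\lambda r_ty+v^t+o_P(\sqrt p)$, which proves the claim for $\hat y^{t+1}$. The same calculation for $X^T$ gives $h^{t+1}=h_{s_0}+\alpha\lambda q_{t+1}\sigma+u^{t+1}+o_P(\sqrt p)$. The Lipschitz property of $f$ completes the induction. ∎

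### 3.2 Proof of Theorem 1

We begin with (a). Since $\|\sigma\|$ is constant, the posterior law given $h_s$ is the prior tilted by $\exp(h_s^T\sigma)$. Tilting a subvector of an Ising model only changes the field. By Lemma 1, $\Gamma_s=\mathrm{Cov}(\sigma\mid h_s)$ satisfies

$$0\le(\Gamma_s)_{gg'}\le C_{gg'}\qquad\text{for all }g,g'. \tag{9}$$

For a fixed tilt, both matrices are continuous in the prior law, so (9) also holds for limits in law.

The linear estimator $C(I+sC)^{-1}h_s$ has error $(I+sC)^{-1}(\sigma-\sqrt s\,Cz)$, whose second moment matrix is $C(I+sC)^{-1}$. The posterior mean minimizes the error matrix in the positive semidefinite order. Therefore

$$E\Gamma_s\preceq C(I+sC)^{-1}. \tag{10}$$

Since $\mathcal M(s)=\mathrm{tr}\,C-\mathrm{tr}\,E\Gamma_s$, taking traces gives the second inequality of (5). For the first, we apply Lemma 2, then (9), and then (10) together with $C\succeq0$:

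$$\mathcal M'(s)=E\sum_{g,g'}(\Gamma_s)_{gg'}^2\le E\sum_{g,g'}C_{gg'}(\Gamma_s)_{gg'}=\mathrm{tr}(C\,E\Gamma_s)\le\mathrm{tr}\{C^2(I+sC)^{-1}\}.$$

We turn to (b). A plus boundary condition is a nonnegative field, so (a) applies to every cube. Tile a cube of side $L$ by cubes of side $R$. Conditioning on more data increases the second moment of a conditional mean, so

$$M_L(s)\ge(R\lfloor L/R\rfloor/L)^dM_R(s).$$

Hence $M_L(s)\to M(s)=\sup_RM_R(s)$. The estimator $\tanh(h_{s,g})$ has risk $1-\varphi(s)$ for either value of $\sigma_g$, so $M_R\ge\varphi$. By Lemma 2 and (a), for $0<s<s'$,

$$M(s)\le M(s')\le(s'/s)M(s).$$

This gives both monotonicity claims and continuity.

Finally, put

$$B_R=R^{-d}\,\mathrm{tr}\,C_R^2=\sum_g\{E(\sigma_0\sigma_g)\}^2\prod_{k=1}^d(1-|g_k|/R)_+,$$

which increases to $B$. The second inequality of (5) gives $\lim_{s\downarrow0}M(s)/s\ge B_R$ for every $R$. If $B<\infty$, then $E\sigma_0=0$ and so $M_R(0)=0$. The first inequality of (5) then gives $M_R(s)\le sB_R\le sB$. ∎

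### 3.3 Proof of Theorem 2

For (a), apply (5) to one symmetric sign. This gives $s\varphi'(s)\le s/(1+s)<\varphi(s)$, where the last inequality is strict because the posterior mean $\tanh$ is not linear. Thus $\varphi(s)/s$ is strictly decreasing, and $s/(1+s)\le\varphi(s)\le s$.

The case $\lambda=0$ is immediate. For $\lambda>0$, write

$$\frac{T(s)}s=\frac{s_0}s+\alpha\lambda^2\cdot\frac{\varphi\{\lambda M(s)\}}{\lambda M(s)}\cdot\frac{M(s)}s. \tag{11}$$

The last two factors are positive and nonincreasing. Between any $s<s'$, the first decreases strictly if $M(s')>M(s)$, and the second does so otherwise. Hence $T(s)/s$ is continuous and strictly decreasing, with limit zero at infinity. This gives the existence and uniqueness of $s_*$.

For each fixed $s>0$, $T(s)$ is continuous and nondecreasing in $(\lambda,s_0)$. The strict inequalities defining $s_*$ persist under small perturbations, so $s_*$ has the same two properties. Since $T$ is nondecreasing, its iterates move monotonically toward $s_*$ without crossing it, and so converge to it.

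As $s\downarrow0$, (11) tends to infinity if $s_0>0$. If $s_0=0$ and $B<\infty$, it tends to $\alpha\lambda^2B$ because $M(0+)=0$. If $B=\infty$, it tends to infinity because the middle factor is at least $1/(1+\lambda)$. This proves (a).

For (b), choose $R$ with $\alpha\lambda^2B_R>1$, and put $K=R^d$ and $W=Q^2$. Let $\ell_1,\ldots,\ell_K$ be the eigenvalues of $\alpha\lambda C_R$, so that $w_j=\ell_j/(1+\ell_j)$. Since $\mathrm{tr}\,C_R=K$, the function of Lemma 4 satisfies

$$\tau(1)=1+\lambda,\qquad \tau'(1)=\alpha\lambda^2B_R-1>0.$$

We can therefore fix $\zeta<\zeta_e<1$ with $\tau(\zeta_e)<\tau(\zeta)<1+\lambda$. Put $N=(\alpha K)^{-1}\sum_j\ell_j/(1-w_j\zeta)$. The relation $\ell_j-w_j=\ell_jw_j$ gives

$$1+\lambda-\tau(\zeta)=(1-\zeta)\{N-\tau(\zeta)\},$$

so $N>\tau(\zeta)$.

Apply to the rows of $X$ an orthogonal map sending $y/\sqrt n$ to the first coordinate vector. The first row becomes $x_0=\sqrt{\lambda n/p}\,\sigma+z$, and the others are independent pure noise. Thus

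$$QX^TXQ/n=S+Qx_0x_0^TQ/n,$$

where $S$ is independent of $x_0$. Lemma 4 applies to $S$, since normalizing by $n$ rather than $n-1$ changes it by $O_P(1/n)$ in norm. By that lemma and the ergodic theorem,

$$n^{-1}x_0^TQ\{\tau(\zeta)I-S\}^{-1}Qx_0\xrightarrow{p}\frac1{\tau(\zeta)\alpha K}\sum_j\frac{(1+\ell_j)w_j}{1-w_j\zeta}=\frac N{\tau(\zeta)}>1.$$

The eigenvalue equation for a rank-one perturbation now gives $\|XQ\|^2/n>\tau(\zeta)$ with probability tending to one. Separating the signal from the noise in $\hat u^TXQ\hat v$, we obtain

$$\frac{|\hat u^Ty|}{\sqrt n}\cdot\sqrt{\lambda/p}\,|\sigma^TQ\hat v|\ \ge\ \sqrt{\tau(\zeta)}-\sqrt{\tau(\zeta_e)}-o_P(1).$$

The two factors on the left are at most $1$ and $\sqrt\lambda$, so both are bounded away from zero. A rule $\mathrm{sign}(x^Tv)$ has misclassification probability

$$\Phi\big(-\sqrt{\lambda/p}\;\sigma^Tv/\|v\|\big). \tag{12}$$

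Since $\|Q\hat v\|\le1$, this proves (b). ∎

### 3.4 Proof of Theorem 3

Write $q_*=\varphi(\lambda r_*)$. The argument has four steps.

- Step (I) shows that Stage 3 approaches $(q_*,r_*)$.
- Step (II) builds an initial map from weighted PCA, which completes (b).
- Step (III) shows that no estimator of $\sigma$ does better.
- Step (IV) transfers this bound to arbitrary classifiers, which gives (a).

**Step (I).** Let $s_0>0$. The monotone functions $M_R$ converge pointwise to the continuous function $M$, and hence locally uniformly on $(0,\infty)$. For fixed $t$, the number $s_t$ in (8) thus tends to the $t$-th iterate of $T$ at $s_0$ as $R\to\infty$. By Theorem 2(a),

$$\lim_{t\to\infty}\lim_{R\to\infty}(q_t,r_t)=(q_*,r_*). \tag{13}$$

If $s_0=0$ and $E\sigma_0>0$, then $r_0=(E\sigma_0)^2$. In this case $s_1$ is positive and free of $R$, and (13) holds again.

The labeled images give $h^0=h_{\lambda\rho}+o_P(\sqrt p)$. Lemma 5, (12) and (13) therefore prove (b) when $\rho>0$ or $E\sigma_0>0$. No exchange of class names is needed in these cases.

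**Step (II).** Let $\rho=0$ and $E\sigma_0=0$. If $\alpha\lambda^2B\le1$, then $s_*=0$ and $r_*=M(0+)=0$, so $\mathcal R_*=1/2$ and (b) is trivial.

Otherwise choose $\delta\in(0,1)$ such that $\lambda_1=(1-\delta)\lambda$ satisfies $\alpha\lambda_1^2B>1$. With an independent standard normal matrix $Z$, form

$$X_1=\sqrt{1-\delta}\,X+\sqrt\delta\,Z,\qquad X_2=\sqrt\delta\,X-\sqrt{1-\delta}\,Z.$$

These follow (1) with strengths $\lambda_1$ and $\delta\lambda$ and have independent noise. Run Stage 2 on $X_1$, with $\lambda_1$ in place of $\lambda$. Then

$$X_2^T\hat u=a\sigma+z_1,\qquad a=\sqrt{\delta\lambda/p}\;\hat u^Ty,$$

where $z_1$ is standard normal and independent of $(X_1,y,\sigma)$. By Theorem 2(b), there is a constant $s_0>0$ such that $a^2\ge2s_0$ with probability tending to one.

Define $\hat a>0$ by $\hat a^2=\max(s_0,\|X_2^T\hat u\|^2/p-1)$, so that $\hat a-|a|\to0$ in probability. With a fresh standard normal vector $z_2$, set

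$$h^0=(s_0/\hat a)X_2^T\hat u+(s_0-s_0^2/\hat a^2)^{1/2}z_2.$$

Let $z=(s_0/a^2)^{1/2}z_1+(1-s_0/a^2)^{1/2}z_2$ when $a^2\ge s_0$, and $z=z_1$ otherwise. This vector is standard normal and independent of $(X_1,y,\sigma)$, and

$$h^0=\mathrm{sign}(a)\,s_0\sigma+\sqrt{s_0}\,z+o_P(\sqrt p).$$

Run Stage 3 on $X_1$, again with $\lambda_1$. On the event $a>0$, apply Lemma 5 to $(y,\sigma)$. On the event $a<0$, apply it to $(-y,-\sigma)$, which has the same law and produces the same $X_1$. By (12) and (13), the limiting value of $\mathrm{Err}$ can be made arbitrarily close to

$$\Phi\big(-\sqrt{\lambda_1r_*(\lambda_1,s_0)}\big)\le\Phi\big(-\sqrt{\lambda_1r_*(\lambda_1,0)}\big).$$

The right side tends to $\mathcal R_*$ as $\delta\downarrow0$. This proves (b).

**Step (III).** We use the area argument of Deshpande and Montanari (2014) and Deshpande et al. (2017). Suppose that the data are $(X,h_s)$, and define

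$$e_p(\lambda,s)=\frac1pE\|\sigma-E(\sigma\mid X,h_s)\|^2,\qquad \tilde e_p(\lambda,s)=\frac1{np}E\|y\sigma^T-E(y\sigma^T\mid X,h_s)\|_F^2.$$

Start Stage 3 from $h_s$. The estimators $\hat\sigma^t$ and $\hat y^t(\hat\sigma^t)^T$ have bounded entries, so by Lemma 5 their normalized risks tend to $1-r_t$ and $1-q_tr_t$. By (13), for all $\lambda,s>0$,

$$\limsup e_p(\lambda,s)\le1-r_*(\lambda,s),\qquad \limsup\tilde e_p(\lambda,s)\le1-(q_*r_*)(\lambda,s). \tag{14}$$

Fix $s_0>0$. We follow $2\mathcal I\{(y,\sigma);(X,h_s)\}/p$ along the path of parameters

$$(0,s_0)\to(\lambda,s_0)\to(\lambda,\infty).$$

By Lemma 2, its partial derivatives are $(n/p)\tilde e_p$ and $e_p$, and its initial value is $\int_0^{s_0}(1-M_L)$. At the end of the path $\sigma$ is revealed, so the information is the entropy of $\sigma$ plus $\mathcal I(y;X\mid\sigma)$. By Lemma 2 again, the final value is $\int_0^\infty(1-M_L)+(n/p)\int_0^\lambda(1-\varphi)$.

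Both $e_p(\lambda,s)$ and $1-M_L(s)$ are bounded by $1-\varphi(s)$, whose integral is $2\log2$. Dominated convergence gives

$$\frac np\int_0^\lambda\tilde e_p(\lambda',s_0)\,d\lambda'+\int_{s_0}^\infty e_p(\lambda,s)\,ds\ \longrightarrow\ \mathcal A:=\alpha\int_0^\lambda(1-\varphi)+\int_{s_0}^\infty(1-M). \tag{15}$$

We next show that the upper bounds in (14) enclose the same area. At a point $(\lambda,s)$ of the path, put

$$\Psi=\int_0^{s_*}(1-M)+\alpha\int_0^{\lambda r_*}(1-\varphi)+\alpha\lambda(1-q_*)(1-r_*).$$

By Theorem 2(a), the functions $s_*$, $q_*$ and $r_*$ are monotone and continuous along the path. This is the point at which Theorem 1 is essential, since a jump would contribute an extra term. The chain rule for Riemann–Stieltjes integrals and the relation $s_*=s+\alpha\lambda q_*$ give

$$\begin{aligned}
d\Psi&=(1-r_*)\{ds+\alpha\,d(\lambda q_*)\}+\alpha(1-q_*)\,d(\lambda r_*)+\alpha\,d\{\lambda(1-q_*)(1-r_*)\}\\
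&=(1-r_*)\,ds+\alpha(1-q_*r_*)\,d\lambda.
\end{aligned}$$

At the start of the path $\Psi=\int_0^{s_0}(1-M)$. At the end $s_*\to\infty$ and $r_*\to1$. The total change of $\Psi$ is therefore $\mathcal A$, that is,

$$\alpha\int_0^\lambda\{1-(q_*r_*)(\lambda',s_0)\}\,d\lambda'+\int_{s_0}^\infty\{1-r_*(\lambda,s)\}\,ds=\mathcal A. \tag{16}$$

Fix $\delta>0$. Apply (14) and the reverse Fatou lemma to the integrals in (15), leaving out the segment $s_0\le s\le s_0+\delta$. Comparison with (16) yields

$$\liminf\int_{s_0}^{s_0+\delta}e_p(\lambda,s)\,ds\ge\int_{s_0}^{s_0+\delta}\{1-r_*(\lambda,s)\}\,ds.$$

The function $e_p$ is nonincreasing in $s$. Dividing by $\delta$, letting $\delta\downarrow0$ and using (14), we conclude that

$$e_p(\lambda,s_0)\to1-r_*(\lambda,s_0)\qquad\text{for every }s_0>0. \tag{17}$$

**Step (IV).** Let $D$ be any classifier. Use $\lceil\sqrt p\rceil$ additional labeled images to choose between $D$ and $-D$ by empirical error. The resulting rule $D'$ has misclassification probability at most $E\,\mathrm{Err}(D)+O(p^{-1/4})$.

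Fix $s_0>\lambda\rho$ and $\delta>0$, and put $\Gamma_s=\mathrm{Cov}(\sigma\mid X,h_s)$. By Lemma 2, $\int_0^\infty E\|\Gamma_s\|_F^2\,ds\le p$. Hence there is $s\in[s_0,s_0+\delta]$, depending on $p$, such that

$$E\|\Gamma_s\|_F^2\le p/\delta. \tag{18}$$

All the labeled images together have a sufficient statistic of the form $h_{s'}$, where $s'=\lambda(n_0+\lceil\sqrt p\rceil)/p<s$ for large $p$. They can therefore be simulated from $h_s$, and we may regard $D'$ as a randomized rule based on $(X,h_s)$.

Condition on $(X,h_s)$. Let $\theta=\sqrt{\lambda/p}\,\sigma$ have posterior mean $\bar\theta$, and let $\eta$ and $\eta'$ be independent posterior copies of $\theta-\bar\theta$. Then $E(\eta^T\eta')=0$ and $|\eta^T\eta'|\le4\lambda$. The chi-square divergence of the law of $\eta+z$ from $N(0,I_p)$ is

$$E\exp(\eta^T\eta')-1\le e^{4\lambda}E(\eta^T\eta')^2=e^{4\lambda}(\lambda/p)^2\|\Gamma_s\|_F^2.$$

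By (18), its expectation tends to zero. Thus the conditional law of a new labeled image is within expected total variation $o(1)$ of the model with class laws $N(\pm\bar\theta,I_p)$. In that model every rule has error at least $\Phi(-\|\bar\theta\|)$.

The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing, and $E\|\bar\theta\|^2\le\lambda\{1-e_p(\lambda,s_0+\delta)\}$. Jensen's inequality and (17) give

$$\liminf E\,\mathrm{Err}(D)\ge\Phi\big(-\sqrt{\lambda\,r_*(\lambda,s_0+\delta)}\big).$$

Letting $s_0\downarrow\lambda\rho$ and $\delta\downarrow0$ proves (a). Part (c) follows from (a) and Theorem 2. ∎

### 3.5 Proof of Theorem 4

We use classical properties of the planar model (McCoy and Wu, 1973; Chelkak et al., 2015). For $\beta<\beta_c$, correlations decay exponentially, so $B<\infty$ and $\mathcal R_*=1/2$ for small $\lambda$. For $\beta>\beta_c$, we have $0<(E\sigma_0)^2\le r_*\le1$, and the claim follows from (7).

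At $\beta=\beta_c$, we have $E\sigma_0=0$ and $E(\sigma_0\sigma_g)\asymp(1+|g|)^{-1/4}$. We claim that $M(s)\asymp s^{1/7}$ for $0<s\le1$. Put $R=\lceil s^{-4/7}\rceil$. The largest eigenvalue of $C_R$ is at least $R^{-2}\mathbf 1^TC_R\mathbf 1\gtrsim R^{7/4}$. The second inequality of (5) then gives

$$M(s)\ge M_R(s)\gtrsim R^{-1/4}\asymp s^{1/7}.$$

For the upper bound, let $\Gamma_s=\mathrm{Cov}(\sigma\mid h_s)$ on $\mathcal G$. Split the pairs of voxels according to whether their distance exceeds $R$. By (9), and since (10) implies $E\Gamma_s\preceq I/s$,

$$M_L'(s)=p^{-1}E\|\Gamma_s\|_F^2\lesssim R^{3/2}+R^{-1/4}p^{-1}\mathbf 1^T(E\Gamma_s)\mathbf 1\lesssim s^{-6/7}.$$

Integrating from $M_L(0)=0$ and letting $L\to\infty$ proves the claim.

Since $B=\infty$, we have $0<s_*\le\alpha\lambda$. For small $\lambda$, the equation $s_*=\alpha\lambda\varphi\{\lambda M(s_*)\}$ gives $s_*\asymp\lambda^2s_*^{1/7}$. Hence $r_*\asymp\lambda^{1/3}$, and (7) gives $1/2-\mathcal R_*\asymp\lambda^{2/3}$. ∎
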